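# Combining Teaching and Following Is Undecidable: No-Regret Teachers against No-Swap-Regret Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated bimatrix game with complete information, we ask what payoff a player with no external regret can guarantee against all opponents whose swap regret obeys a known, polynomially sublinear bound. Without the requirement on the player's own regret, the answer in non-degenerate games is the Stackelberg value, which linear programming computes. We prove that with this requirement the answer is uncomputable. For payoffs in [0,1] and any fixed δ with 0 < δ < 1/2, no algorithm distinguishes the games where it is at least 1−δ from those where it is at most δ. The construction also gives games where such a player guarantees 1−δ although every correlated equilibrium pays at most δ.

## 1. INTRODUCTION

### 1.1 Topic and context

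A player in a repeated game may *teach*, by steering a learning opponent toward an outcome, or *follow*, by adapting to what the opponent does. Knobbout [15] asked when one strategy can do both. His criterion is relative to a set of games, because teaching is not always possible. His algorithm teaches first and follows if teaching fails, and he names the simultaneous pursuit of both goals as a topic for further work.

This paper studies the simultaneous problem. How much can a player teach while remaining a good follower, and in which games?

### 1.2 Motivation

Regret gives both behaviours a standard meaning. A player follows well if it has no external regret against any opponent. It teaches a payoff if it obtains that payoff against every opponent in a class of learners. We take the class of learners with no swap regret, for which teaching alone is well understood.

Each requirement is easy by itself. No-regret strategies exist in every game [11, 12]. Under a mild non-degeneracy assumption, the best payoff that can be taught is the Stackelberg value [9], which is found by linear programming [8]. The best payoff compatible with both players' regret constraints is also the value of a linear program [6]. One would therefore expect some static solution concept to describe the combination.

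### 1.3 Objectives and approach

We show that no computable solution concept does. Our theorem concerns a teacher with no external regret who knows the game and a bound Lt^α, α < 1, on the opponent's swap regret. It has two consequences.

1. The payoff such a teacher can guarantee cannot be approximated by an algorithm within any fixed error below one half of the payoff range.
2. This payoff can be almost maximal in a game where every correlated equilibrium pays almost nothing. In our examples there is an opponent against which it is attained only by play whose empirical frequencies never converge.

The proof uses the fact that a regret bound holds at every round. A learner may save negative regret and spend it later. In our games one unwelcome action of the opponent can thereby be used more often, by a constant factor, whenever the teacher changes course. The teacher's own regret forces it to keep changing course. It can keep pace only by reaching the boundary of its regret constraints each time, and on that boundary the constraints enforce one step of a computation.

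### 1.4 Outline

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 gives the criterion and the theorem. Section 5 constructs the games, Section 6 constructs both players' strategies, and Section 7 discusses the scope of the result.

## 2. SETTING AND DEFINITIONS

### 2.1 Repeated games and regret

A game is a pair (A,B) of rational matrices, with the entries of A in [0,1]. The *teacher* chooses a row i and receives A(i,c). The *opponent* simultaneously chooses a column c and receives B(i,c). The game is repeated forever. Both players know both matrices and observe all past actions. A strategy maps histories to mixed actions.

Let μ_t(i,c) count the occurrences of (i,c) in the first t rounds. Let Ā_t be the teacher's average payoff over these rounds.

**Definition 1.** The teacher's *external regret* and the opponent's *swap regret* are

$$\mathrm{Reg}_t=\max_{i'}\sum_{i,c}\mu_t(i,c)\big(A(i',c)-A(i,c)\big),\qquad 
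\mathrm{Swap}_t=\max_{c,c'}\sum_i\mu_t(i,c)\big(B(i,c')-B(i,c)\big).$$

The second quantity is also called internal regret. Allowing all columns to be swapped at once changes it by at most a factor equal to the number of columns.

**Definition 2.** A strategy of the teacher is *universally consistent* [10] if, against every strategy of the opponent, limsup Reg_t/t ≤ 0 almost surely.

**Definition 3.** A *rate* is a function r(t) = Lt^α with L ≥ 1 and 1/2 ≤ α < 1. A play *obeys* r if Swap_t ≤ r(t) for all t.

We use two static benchmarks. The *Stackelberg value* is the teacher's largest payoff from a mixed row and a best response to it. The *optimistic value* is the teacher's largest payoff from a distribution on action pairs under which both quantities in Definition 1 are at most zero.

### 2.2 An undecidable problem

**Definition 4.** A *system* consists of pairwise disjoint closed unit squares U_1,…,U_q ⊂ ℝ² with integer corners, and rational affine maps f_1,…,f_q of ℝ². It defines a partial map f, equal to f_k on U_k. The system is *immortal* if f can be iterated forever from some point, and *mortal* otherwise.

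Kari [14], building on Hooper [13], proved that **it is undecidable whether a system is immortal**. By compactness, a system with orbits of every finite length is immortal.

## 3. PAST RESEARCH ON TEACHING LEARNERS

### 3.1 Criteria and values

Littman and Stone [18] introduced the teaching strategies Bully and Godfather. Powers and Shoham [19] asked for optimality against a target class of opponents, together with safety and good self-play. Knobbout [15], and Knobbout and Vreeswijk [16], applied targeted optimality in sequence, first to learners and then to teachers.

Deng, Schneider and Sivan [9] showed that, under a mild assumption, a player can approach the Stackelberg value against any no-regret learner. They also showed that it cannot exceed this value against a no-swap-regret learner. Collina, Arunachaleswaran and Kearns [7] showed that optimal commitment in a repeated game can be incompatible with having no regret.

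The closest work is that of Brown, Schneider and Vodrahalli [6], who give each player its own regret constraint. They show that the feasible outcomes form a polytope, so that the optimistic value is computable. They also show that every point of the polytope is reached by some pair of algorithms. That pair is designed jointly, whereas we ask what one player can guarantee against every admissible partner.

### 3.2 Hardness and undecidability

Planning against a particular known learner is computationally hard. This was shown for fictitious play [2], for multiplicative weights [3], and for a broad class of mean-based learners [20]. The reduction in [20], like ours, gives the learner extra actions that act as alarms. These results concern finite horizons and place no regret constraint on the planner.

Andrade, Frongillo and Piliouras [1] showed that the replicator dynamic in a matrix game can simulate a Turing machine. Velner [22] proved undecidability for games on graphs with Boolean combinations of mean-payoff conditions. In [1] the computation is carried by a fixed update rule, and in [22] it uses the states of the graph. Our problem specifies no update rule, and our games have no states. To our knowledge, undecidability was not known for it.

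## 4. A CRITERION FOR SIMULTANEOUS TEACHING AND FOLLOWING

**Definition 5.** A payoff v is *teachable* if for every rate r there is a universally consistent strategy with the following property. Against every strategy of the opponent, almost surely, if the play obeys r then liminf Ā_t ≥ v. The *teaching-following value* TF(A,B) is the supremum of the teachable payoffs.

Thus the teacher must follow every opponent and earn v from each opponent that learns at rate r. Like the algorithm in [15], it is told how fast its pupils learn.

**Theorem 1.** *There is an algorithm that, given a system and a rational δ ∈ (0,1), constructs a game (A,B) and a strategy τ for the opponent with the following properties.*

1. *Against every strategy of the teacher, τ has expected swap regret O(√t). There is a rate that the play obeys with probability at least 1/2, whatever the teacher's strategy.*
2. *If the system is immortal, then for every rate r there are a universally consistent strategy and a time t_0 such that Ā_t ≥ 1−δ for all t ≥ t_0, on every play that obeys r. This strategy has expected external regret O(r(t)) against every opponent.*
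3. *If the system is mortal, then every universally consistent strategy has limsup Ā_t ≤ δ almost surely against τ.*
4. *In both cases, the Stackelberg value and the optimistic value are at least 1−δ, and every correlated equilibrium pays the teacher at most δ.*
5. *In both cases, if a universally consistent strategy faces τ, then almost surely either μ_t/t fails to converge or lim Ā_t ≤ δ.*

Parts 1–3 give TF ≥ 1−δ for immortal systems and TF ≤ δ for mortal ones. Kari's theorem then yields the following.

**Corollary 1.** *For every fixed δ ∈ (0,1/2), no algorithm distinguishes games with TF ≥ 1−δ from games with TF ≤ δ. For every fixed rational δ ∈ (0,1/3), it is undecidable whether TF is at least the Stackelberg value minus δ.*

The first-order theory of the real field is decidable [21]. Hence no formula of that theory, obtained effectively from the game, can describe TF even approximately. This rules out any description by finitely many algebraic conditions on Nash, correlated or Stackelberg equilibria.

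The identity map on a single square is immortal. Applying the theorem to it gives the second consequence announced in Section 1.3.

## 5. A GAME THAT ENCODES A SYSTEM

Fix a system and δ. Let Λ ≥ 1 be an integer that bounds the maximum norm of all points in the squares. Put

$$\eta=\delta/100,\qquad \varepsilon=\eta/4,\qquad Q=(4/\varepsilon)^4,\qquad \gamma=1/(1000\Lambda).$$

Choose an integer N ≥ 3 with 3^{N/2} ≥ 2Q. For a vector x we write x(J) for the sum of its coordinates in a set J, and |x| for the sum of all its coordinates.

### 5.1 Modes and constraints

A *mode* is a triple m = (g,k,λ) with g ∈ ℤ_N, k ∈ {1,…,q} and λ ∈ {1,4}. We call g its *phase*. Each mode has four *tasks* (m,0),…,(m,3), and we identify the mode with this set of tasks. Let 𝓜 be the set of modes, T the set of tasks, and m(j) the mode of task j.

For w ∈ ℝ^T define the *gap* of mode m and the *register* of phase g by

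$$G_m(w)=\tfrac34|w|-w(m),\qquad 
v_g(w)=\sum_{m\text{ of phase }g}\big(w(m,l)-w(m,0)\big)_{l=1,2,3}\in\mathbb R^3 .$$

Let F_k be the linear map of ℝ³ with F_k(z,1) = (f_k(z),1). We say that w *passes the test* of mode (g,k,λ) if

- v_{g−1}(w) = h·(z,1) for some z ∈ U_k and some h ≥ max(0, γ|w|), and
- v_g(w) = λF_k v_{g−1}(w).

So the test says that register g holds the image under f of the point held in register g−1.

Each test is a finite list of homogeneous rational linear inequalities ℓ(w) ≤ 0. Scale them so that all coefficients have absolute value at most 1/48, and add ℓ = 0 to every list. The *constraints* of mode m are the linear forms φ = ℓ − G_m, with ℓ in the list of m. Their coefficients φ(j) lie in [−1,1]. Put

$$\mathcal C=\{w\ge0:\ \varphi(w)\le0\text{ for every constraint }\varphi\}.$$

Call m *full* at w if w ≠ 0 and G_m(w) = 0. Three facts follow directly from the definition.

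- All gaps are nonnegative on 𝒞.
- If w ≥ 0 and G_m(w) ≥ |w|/48, then w satisfies the constraints of m.
- If m is full at w, then w satisfies the constraints of m exactly when it passes the test of m.

### 5.2 From an orbit to a schedule

**Proposition 1.** *If the system is immortal, there are modes m_1,m_2,… and nonzero vectors 0 ≤ w_0 ≤ w_1 ≤ … such that, with a_n = |w_n|, the following hold for all n ≥ 1.*

*(a) The mode m_n has phase n mod N and is full at w_n, and w_n − w_{n−1} is supported on m_n.*

*(b) 3a_{n−1} ≤ a_n ≤ 4a_{n−1}.*

*(c) The path from w_{n−1} to w_n that raises the four coordinates of m_n one after another lies in 𝒞.*

*Proof.* We first show how to write to a register. Let σ > 0 and let d ∈ ℝ³ satisfy ‖d‖_∞ ≤ σ/16. The four numbers

$$\xi_0=(\sigma-d_1-d_2-d_3)/4,\qquad \xi_l=\xi_0+d_l\quad(l=1,2,3)$$

sum to σ, and each is at least σ/8. Adding them to the tasks of a mode adds σ to its mass and d to the register of its phase.

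Let z_0,z_1,… be an infinite orbit. Build w_0 by giving mass 1/2 to a mode of phase 0 with d = 4γ(z_0,1), and mass 1/2 to a mode of phase 2 with d = 0. All gaps are then at least 1/4. The following invariants hold for n = 0:

- w_n ∈ 𝒞, and each mode of phase n+1 has mass at most a_n/4;
- v_n(w_n) = h_n(z_n,1) with 4γa_n ≤ h_n ≤ 24γa_n;
- every register has maximum norm at most 24γΛa_n.

Suppose they hold for n−1. Let U_k contain z_{n−1}. Take λ = 4 if h_{n−1} < 16γa_{n−1}, and λ = 1 otherwise. Put

$$m_n=(n,k,\lambda),\qquad a_n=4\big(a_{n-1}-w_{n-1}(m_n)\big),\qquad h_n=\lambda h_{n-1}.$$

Then (b) holds, and for either value of λ we have 4γa_n ≤ h_n ≤ 24γa_n.

Add mass σ = a_n − a_{n−1} ≥ 2a_n/3 to m_n, choosing d so that register n becomes h_n(z_n,1). This is allowed, because

$$\|d\|_\infty\le24\gamma\Lambda(a_n+a_{n-1})\le32\gamma\Lambda a_n\le a_n/24\le\sigma/16 .$$

At the resulting vector w_n, the mode m_n is full. Its test is passed, since h_{n−1} ≥ 4γa_{n−1} ≥ γa_n. Every other mode has mass at most a_n/4 and gap at least a_n/2. This gives (a) and the invariants.

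For (c), consider the three intermediate corners of the path. At each, at least σ/8 has been added and at least σ/8 remains to be added. The gap of m_n is a quarter of what remains, so it is at least σ/32 ≥ a_n/48. Every other gap started out nonnegative and has grown by at least 3σ/32. The corners therefore lie in 𝒞, and so does the path, by convexity. □

We call such a sequence a *schedule*. Multiplying all the w_n by one positive number gives another schedule.

### 5.3 The payoff matrices

The rows are the tasks, an extra row 0, and a set P of *comparison rows*. The set P contains one row p_φ for each constraint φ and one further row p_∗. Write R = T ∪ {0}.

The columns are a *good* column j and a *twin* ĵ for each task j, a column m for each mode, and one column ∗.

For a row i and a task j, put D(i,j) = ε if i = j, D(i,j) = 1 if i ∈ P, and D(i,j) = −1 otherwise. With [·] denoting an indicator, the opponent's matrix B is:

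| B | good j | twin ĵ | mode m | ∗ |
|---|---|---|---|---|
| i ∈ R | [i ∈ m(j)] + D(i,j) | B(i,j) − ε | [i ∈ m] | 3/4 |
| i ∈ P | 1 | 2 | 0 | 4 |

The teacher's incentives are given by an auxiliary matrix A°:

| A° | good j | twin ĵ | mode m | ∗ |
|---|---|---|---|---|
| i ∈ R | D(i,j) | 0 | 0 | 0 |
| p_φ | φ(j) | 0 | 0 | 0 |
| p_∗ | η | 0 | 0 | −1 |

The teacher's actual payoff is

$$A(i,c)=\eta\big(1+A^\circ(i,c)\big)+(1-2\eta)\,[c\text{ is good}].$$

It lies in [1−2η,1] on good columns and in [0,η] on all others. Regret under A is η times regret under A°.

The rows p_φ confine the counts of the good columns, approximately, to 𝒞. In particular, no mode may hold much more than three quarters of them. The opponent can use column ∗ subject to the same three-quarters rule. The row p_∗ prevents the good columns from gaining an unbounded lead over ∗.

### 5.4 The opponent's best responses

For a column c, let Γ_c be the cone of nonnegative vectors x, indexed by rows, against which c earns at least as much as every other column. The opponent has zero swap regret exactly when μ_t(·,c) ∈ Γ_c for all c. For a task j put

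$$S_j(x)=\sum_i x(i)D(i,j)=\varepsilon x(j)+x(P)-x(R\setminus\{j\}).$$

**Proposition 2.** *Let j be a task.*

*(a) A vector x ≥ 0 lies in Γ_j if and only if S_j(x) ≥ 0 and x(P) ≤ εx(R). In that case S_j(x) ≤ 2ε|x|, and S_{j'}(x) ≤ −|x|/2 for every task j' ≠ j.*

*(b) Let x ∈ Γ_j be a mixed action and let Z ∈ Γ_∗. If Z + hx ∉ Γ_∗ for all h > 0, then Z(m(j)) ≥ ¾|Z|.*

*Proof.* (a) The two inequalities compare column j with the columns m(j) and ĵ, so they are necessary. Assume they hold. Then x(P) ≤ ε|x| and x(R∖{j}) ≤ 2ε|x|, so x(j) ≥ (1−3ε)|x|. Both bounds on S follow.

Column j earns at least (1−3ε)|x|, and column ∗ earns at most (¾+4ε)|x|. No twin earns more than its good column. Every column outside {j, ĵ, m(j), ∗} earns at most |x|/2. Hence x ∈ Γ_j.

(b) Some column c ties with ∗ against Z and beats ∗ against x. Column ∗ earns at least ¾ against x, so the estimates above give c ∈ {j, ĵ, m(j)}.

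Suppose Z(m(j)) < ¾|Z|. Then Z(j) ≤ 3Z(R∖{j}) + 3Z(P), which gives S_j(Z) ≤ 2Z(P). Each of the three columns therefore earns strictly less than ¾|Z| + 3Z(P) against Z. Column ∗ earns ¾|Z| + (13/4)Z(P), contradicting the tie. □

By (a), a mixed action has at most one good best response.

## 6. THE TWO STRATEGIES

### 6.1 The teaching strategy

Assume that the system is immortal and fix a rate r. Take a schedule and write r_n = r(2a_n). Since α < 1 and the a_n grow geometrically, we can scale the schedule so that

$$\eta a_0\ge1,\qquad \big(6+2|T|/\varepsilon+4Q|\mathcal M|\big)\sum_{n\ge1}\frac{r_n}{a_n}\le\eta. \tag{1}$$

**Algorithm 1.** For n = 1,2,…, play *stage n*:

1. Play row 0 until column ∗ has occurred at least 2ηa_n times in total.
2. For each of the four tasks j of m_n in turn, play row j until μ_t(j,j) = ⌊w_n(j) − w_0(j)⌋.

As soon as Swap_t > r(t), abandon the stages and run regret matching [12] from scratch forever.

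Falling back on a standard learner is the device used in [15] and [6]. Regret matching is universally consistent, and the positive part of its regret has expectation O(√t).

While the stages last, write

$$W(j)=\mu_t(j,j),\quad Y(j)=|\mu_t(\cdot,j)|,\quad Z=\mu_t(\cdot,*),\quad s_j=S_j(\mu_t(\cdot,j)).$$

No comparison row is played during the stages. Comparing column j with m(j), we obtain

$$Y(j)=(1+\varepsilon)W(j)-s_j,\qquad s_j\ge-\mathrm{Swap}_t. \tag{2}$$

**Proposition 3.** *Algorithm 1 is universally consistent and has expected external regret O(r(t)) against every opponent.*

*Proof.* While the stages last, the teacher's total A°-payoff is Σ_j s_j. By (2), its A°-regret for a row i is

$$(1+\varepsilon)\sum_jA^\circ(i,j)W(j)-\sum_j\big(1+A^\circ(i,j)\big)s_j-[i=p_*]\,|Z| .$$

The second term, with its sign, is at most 2|T|·Swap_t.

The vector W is within ℓ_1-distance a_0 + |T| of a point u on the path of Proposition 1, and u ∈ 𝒞. For i = p_φ we have Σ_j A°(i,j)u(j) = φ(u) ≤ 0. For i ∈ R this sum is also nonpositive, because no task holds more than ¾ of u. For i = p_∗, step 1 ensures |Z| ≥ 2η|W|, so the last term outweighs the first.

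Hence Reg_t ≤ C(1 + Swap_t) for a constant C. Swap regret rises by at most 6 per round, so Reg_t ≤ C(7 + r(t)) up to and including the round in which the stages are abandoned. Any later regret is bounded by that of regret matching. □

**Proposition 4.** *There is t_0 such that, on every play of Algorithm 1 that obeys r, we have Ā_t ≥ 1−δ for all t ≥ t_0.*

*Proof.* We show by induction that stage n ends before round 2a_n. Assume this for the earlier stages and consider a round t ≤ 2a_n of stage n. Up to round t, the swap regret during any stage l ≤ n is at most r_l. We bound the use of each kind of column.

*Twins.* Comparing ĵ with j shows that each twin has been played at most r_n/ε times.

*Mode columns.* Fix m and let X = μ(·,m). During stage l, comparison with ∗ and with each j ∈ m gives

$$|X|\le\tfrac43\big(X(m)+r_l\big),\qquad \varepsilon X(j)\le|X|-X(j)+r_l .$$

While the teacher repeats task j ∈ m, the quantity |X| − X(j) is constant. Let H be the value of X(m) + r_l when this run begins. Throughout the run X(j) ≤ 3H/ε, so X(m) + r_l ≤ 4H/ε. A stage with mode m therefore multiplies X(m) + r_l by at most Q. Other stages leave X(m) unchanged.

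Stages with the same mode are at least N apart, and r_l ≥ 3^{N/2}r_{l−N} ≥ 2Qr_{l−N}. By induction over these stages, X(m) is at most r_l when such a stage l begins and at most 2Qr_l throughout it. Thus |X| ≤ 4Qr_n.

*Column ∗.* Consider the latest round, up to t, in which row 0 was played. There is one, because stage 1 begins with row 0. Suppose it lies in stage n_0, and let Z⁰ be the value of Z just after it. Then |Z⁰| ≤ 2ηa_{n_0} + 1 ≤ 3ηa_{n_0}. Define

$$\kappa_{n_0-1}=0,\qquad \kappa_l=\kappa_{l-1}+\big(4|Z^0|+6r_l\big)/a_l\quad(l\ge n_0).$$

We claim that from that round until t, during stage l,

$$Z(m)\le Z^0(m)+\kappa_l\,w_l(m)\quad\text{for every mode }m.$$

In this part of stage l only the coordinates in m_l change. Compare ∗ with column m_l, apply the claim to the other modes, and use that m_l is full at w_l:

$$\begin{aligned}
Z(m_l)&\le3\big(|Z|-Z(m_l)\big)+4r_l\\
&\le3|Z^0|+3\kappa_{l-1}\big(a_l-w_l(m_l)\big)+4r_l\\
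&=\kappa_{l-1}w_l(m_l)+3|Z^0|+4r_l\ \le\ \kappa_l\,w_l(m_l).
\end{aligned}$$

This proves the claim by induction on l. Since Σ_{l≥n_0} 1/a_l ≤ 3/(2a_{n_0}), condition (1) gives κ_n ≤ 19η. Hence |Z| ≤ |Z⁰| + κ_n a_n ≤ 22ηa_n.

*Total.* By (2), good columns have been played at most (1+ε)a_n + |T|r_n times. With (1), the bounds above show that the other columns account for at most 23ηa_n rounds, and that

$$t\le(1+\varepsilon+23\eta)a_n<\tfrac32a_n .$$

So stage n cannot reach round ⌊2a_n⌋, which completes the induction.

Finally, during stage n we have t ≥ |W| ≥ a_n/4 − a_0 − |T|. At most 92η(t + a_0 + |T|) of the first t rounds therefore use a column that is not good. Hence Ā_t ≥ 1 − 94η − O(1/t), uniformly over these plays, and δ = 100η. □

### 6.2 The opponent's strategy

We define τ in two steps. We first give a rule for an opponent who sees the teacher's mixed action and moves in continuous time. We then let the real opponent track that rule.

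A *virtual play* is specified by one mixed action x for each interval [n,n+1). The matrix ν_t starts at zero. While column c is being played, ν_t(·,c) grows at velocity x. Call c *available* if ν_t(·,c) + hx ∈ Γ_c for some h > 0. The virtual opponent applies the first of the following rules that fits, breaking ties in a fixed order.

1. If ∗ is available, play it.
2. If x has a good best response j and another good column is available, play that other column.
3. If x has a good best response j, play j. In this case we say that the opponent *answers with j*.
4. Play a best response to x.

A best response is always available, so ν_t(·,c) ∈ Γ_c at all times. Within a unit interval a column can lose availability but cannot regain it. Each interval therefore contains finitely many changes of column.

The real strategy τ maintains a virtual play alongside the real one. After round t it computes optimal strategies (x,y) of the zero-sum game with matrix Δ_t = μ_t − ν_t, in which the row player maximizes. It draws its next real column from y, and extends the virtual play over [t,t+1) using x. This is the method of control with a guide of Krasovskii and Subbotin [17]; the estimate below is the one underlying Blackwell's theorem [5].

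**Proposition 5.** *Let M_t = max_{s≤t} ‖Δ_s‖_2, the maximum being over integer times. Against every strategy of the teacher, and for every K > 0,*

$$\mathbb E\,M_t\le3\sqrt t,\qquad \Pr\big(M_t>Kt^{2/3}\text{ for some }t\big)\le40/K^2 .$$

*Proof.* The virtual increment has the form xŷ^⊤ for some mixed column ŷ. For every real row i,

$$(\Delta_ty)_i\le\mathrm{val}(\Delta_t)\le x^\top\Delta_t\hat y .$$

Both increments are nonnegative matrices of total mass one. Hence 𝔼[‖Δ_{t+1}‖² | history] ≤ ‖Δ_t‖² + 2.

For fixed t, the process ‖Δ_s‖² + 2(t−s), s ≤ t, is thus a nonnegative supermartingale. Its maximal inequality gives Pr(M_t ≥ h) ≤ 2t/h². Integrating gives the first bound. For the second, sum this inequality over t = 2^l, l ≥ 0, with h = Kt^{2/3}/2. □

### 6.3 From successful teaching to an orbit

In this subsection all quantities refer to a virtual play:

$$Y(j)=|\nu_t(\cdot,j)|,\qquad Z=\nu_t(\cdot,*),\qquad s_j=S_j(\nu_t(\cdot,j))\ge0 .$$

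Let E_t be 1 plus the largest A°-regret of the virtual teacher at any time in [0,t].

A *lesson* on j begins when the opponent answers with j and its previous answer, if any, was a different column. It is *completed* when the next lesson begins. For a completed lesson b on j, put m_b = m(j). Let w_b and E_b be the values of Y and E at its end. Let Z_b be the value of Z at the end of the last interval within b on which the opponent answers with j.

**Proposition 6.** *No good column is played before the first lesson, and during a lesson on j no other good column is played. At all times, for every mode m,*

$$Y(m)\le(\tfrac34+2\varepsilon)|Y|+E_t,\qquad |Y|\le\tfrac2\eta\big(|Z|+E_t\big). \tag{3}$$

*For every completed lesson b and every constraint φ,*

$$\varphi(w_b)\le E_b,\qquad Z_b(m_b)\ge\tfrac34|Z_b|,\qquad |w_b|\le\tfrac4\eta\big(|Z_b|+E_b\big). \tag{4}$$

*Proof.* Suppose x ∈ Γ_j and j' ≠ j. By Proposition 2(a), column j' is available exactly when s_{j'} > 0, and playing it lowers s_{j'} at rate at least 1/2.

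So whenever the opponent answers with j, every s_{j'} with j' ≠ j is zero. Such a column j' cannot be played again until it is itself the answer. This proves the first sentence. It also shows that all the s_j vanish at the end of a completed lesson.

We have A° ≤ D on good columns and A° ≤ 0 elsewhere. The teacher's total A°-payoff is therefore at most Σ_j s_j. Its regrets for p_φ and p_∗ give

$$\varphi(Y)\le E_t+\sum_js_j,\qquad \eta|Y|-|Z|\le E_t+\sum_js_j .$$

By Proposition 2(a), Σ_j s_j ≤ 2ε|Y| = η|Y|/2. This yields (3), using the constraint φ = −G_m. At the end of a completed lesson the sum is zero, which yields the first part of (4).

The opponent answers only when ∗ is unavailable, so Proposition 2(b) gives the second part of (4). After the last answer in b, the quantity s_j starts at no more than 2ε|Y| and falls at rate at least 1/2 whenever j is played. Hence |Y| grows by a further factor of at most 1 + 4ε ≤ 2 before b ends. Together with (3), this gives the third part. □

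The next proposition is the main step. Consider a lesson at which the ratio of good play to ∗ is asymptotically largest. We show that the most recent lesson of each mode with positive limiting mass must have attained the same ratio and filled its mode. This lets us read an orbit backwards in time.

**Proposition 7.** *Suppose the system is mortal. For every θ > 0 there is K such that, in every virtual play and at all times, |Y| ≤ θt + KE_t.*

*Proof.* Let ρ_K be the supremum of |w_b|/|Z_b| over all completed lessons, in all virtual plays, that satisfy |w_b| ≥ KE_b. Put ρ_K = 0 if there are none. By (4), ρ_K ≤ 8/η when K ≥ 8/η. Since ρ_K is nonincreasing, it has a finite limit ρ as K → ∞. We show that ρ = 0.

Suppose ρ > 0. Call a vector w ≠ 0 *extremal* if there are completed lessons b_n and numbers β_n > 0 with

$$w_{b_n}/\beta_n\to w,\qquad E_{b_n}/\beta_n\to0,\qquad |w_{b_n}|/|Z_{b_n}|\to\rho .$$

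Extremal vectors exist by compactness, and they lie in 𝒞 by (4).

*Claim. Let w be extremal and give positive mass to some mode of phase g. Then there is an extremal w' that agrees with w on all tasks of phase g and at which some mode of phase g is full.*

Let 𝓜⁺ = {m : w(m) > 0}. For m ∈ 𝓜⁺ and large n, let b_n^m be the last lesson with mode m up to and including b_n, in the same play. Pass to a subsequence along which the order in time of these lessons is fixed and

$$Z_{b_n}/\beta_n\to Z^\infty,\qquad w_{b_n^m}/\beta_n\to w^m,\qquad Z_{b_n^m}/\beta_n\to Z^m .$$

Then |w| = ρ|Z^∞|, w^m ≤ w and Z^m ≤ Z^∞. By Proposition 6, w^m agrees with w on the tasks of m, so w^m ≠ 0.

Moreover E_{b_n^m} ≤ E_{b_n} = o(β_n). It follows from (4) that w^m ∈ 𝒞, and from the definition of ρ that |w^m| ≤ ρ|Z^m|. Using the second part of (4), we obtain

$$w(m)=w^m(m)\le\tfrac34|w^m|\le\tfrac34\rho|Z^m|\le\rho Z^m(m)\le\rho Z^\infty(m). \tag{5}$$

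Sum (5) over 𝓜⁺. The left side becomes |w|, and the right side is at most ρ|Z^∞| = |w|. Every inequality in (5) is therefore an equality. In particular, m is full at w^m, and w^m is extremal.

Among the modes of phase g in 𝓜⁺, take the mode m whose lesson b_n^m comes last, and put w' = w^m. The other modes of phase g in 𝓜⁺ have no later lesson up to b_n, so w' agrees with w on them. Both vectors vanish on modes outside 𝓜⁺. This proves the claim.

By the claim, there is an extremal vector at which some mode, of phase g say, is full. It passes the test of that mode, so its register g−1 equals h(z_{−1},1), with h > 0 and z_{−1} in one of the squares. In particular, phase g−1 has positive mass.

Apply the claim to phase g−1. We get an extremal vector with the same register g−1 at which a mode of phase g−1 is full. The test of that mode shows that register g−2 is a positive multiple of some (z_{−2},1) with f(z_{−2}) = z_{−1}. Repeating this argument gives orbits of every finite length, which contradicts mortality. Hence ρ = 0.

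Now choose K' with ρ_{K'} ≤ θ/6. Every lesson completed by time t satisfies

$$|w_b|\le\theta t/6+K'E_t .$$

Let w be the value of Y at the end of the last such lesson, or zero if there is none. Then Y − w is supported on a single mode, so (3) gives |Y| − |w| ≤ (¾+2ε)|Y| + E_t. Therefore

$$|Y|\le6\big(|w|+E_t\big)\le\theta t+6(K'+1)E_t. \qquad\square$$

### 6.4 Proof of Theorem 1

The game of Section 5 and the strategy τ are computable from the system and δ.

*Part 1.* The virtual play has zero swap regret, so Swap_t ≤ CM_t for a constant C depending on the game. Proposition 5 gives both assertions.

*Part 2.* This is Propositions 3 and 4.

*Part 3.* At integer times the real and virtual counts differ by at most M_t, and the virtual counts change by at most 1 within a unit interval. Hence E_t ≤ C(1 + M_t + max_{0≤s≤t} Reg_s), after enlarging C. Columns that are not good pay at most η. By Proposition 7, for each θ > 0 there is K such that, on every play,

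$$\bar A_t\le\eta+\theta+\frac Kt\Big(1+M_t+\max_{0\le s\le t}\mathrm{Reg}_s\Big). \tag{6}$$

For a universally consistent teacher, the last term tends to zero almost surely. Since θ is arbitrary, limsup Ā_t ≤ η ≤ δ.

*Part 4.* The unique best response to a task j is the good column j. So the Stackelberg value is at least 1−2η.

For the optimistic value, give mass 1/|T| to each pair (j,j) and mass η to (0,∗), and normalize. The opponent always best responds, and the teacher's A°-payoff is positive. The uniform vector on T lies in 𝒞, since all its gaps exceed 1/48. As in Proposition 3, no fixed row has positive A°-payoff against these columns. So neither player has regret, and the teacher earns at least (1−2η)/(1+η) ≥ 1−δ.

Now take a correlated equilibrium and a row i ∈ R. Let m be the mode of i, or any mode if i = 0. The comparison row for φ = −G_m earns strictly more than i on every good column, and the same on every other column. Hence no pair (i,j) with i ∈ R and j good has positive probability. By Proposition 2(a), the good columns then have probability zero, and the teacher earns at most η.

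*Part 5.* Almost surely M_t = o(t) and E_t = o(t). If μ_t/t converges on such a play, then the virtual vectors Y/t and Z/t converge, say to y and z.

Suppose y ≠ 0. By the first part of (3), at least two modes have positive mass under y. The opponent answers with tasks of each of them at arbitrarily late times. Proposition 2(b) then gives z(m) ≥ ¾|z| for both modes, so z = 0. The second part of (3) now gives y = 0, a contradiction. Thus the good columns have limiting frequency zero, and lim Ā_t ≤ η. □

## 7. DISCUSSION AND FUTURE RESEARCH

### 7.1 Discussion

In every game constructed here, teaching alone is simple. Repeating any one task, in the manner of Bully, earns at least 1−δ in the long run from every no-regret opponent. The difficulty comes entirely from also having to follow. Knobbout's criterion is restricted to a set of games on which teaching is worthwhile. For the simultaneous criterion of Definition 5, Corollary 1 shows that the corresponding set cannot be recognized by an algorithm.

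Part 3 also has a finite-horizon form. Suppose the teacher is told a horizon t, and the expected positive part of Reg_t is o(t) uniformly over opponents. An opponent can freeze the teacher's regret at any moment by switching to a mode column. Hence the expected maximum of the regret up to time t is also o(t). For a mortal system, (6) then bounds the expected average payoff against τ by δ + o(1).

The construction has three limitations. The number of actions grows with the system. The payoffs are exact, and we make no claim about perturbed games. The teaching strategy uses an infinite orbit, and we do not claim that this orbit can always be chosen computable.

### 7.2 Future research

The proof uses the different regret notions of the two players. Swap regret gives the opponent a separate constraint for each column, while external regret constrains the teacher across all its actions at once. We do not know whether the value remains uncomputable when both players are bound only by external regret, or both by swap regret. It is also open whether it is uncomputable for some fixed number of actions, and whether it can be computed for almost all games.
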